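\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\tr{{\rm tr}}
\def\pen{{\rm pen}}
\def\Med{{\rm Med}}
\def\Om{\bm\Omega}
\def\Th{\bm\Theta}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf A Sharp Minimax Ensemble of Modified Cholesky Decompositions for Precision Matrix Estimation}
\vskip 5pt
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The modified Cholesky factor of a precision matrix can be sparse under one order of the variables and dense under most others.
Kang and Deng averaged the factors over random orders, and stated that the resulting estimator is consistent for Gaussian data with bounded eigenvalues when $p\log p=o(n)$.
We show that this statement is false, and replace it by a sharp result for a new ensemble.
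Suppose that the factor has $s$ nonzero off-diagonal entries under its best, unknown, order, where $p/\log p\ll s\ll p^2$.
If $s\log(p^2/s)=o(n)$, the squared relative Frobenius error of the ensemble is at most $(4+o(1))\,s\log(p^2/s)/n$ with probability at least $1-e^{-p}$.
No eigenvalue, faithfulness or signal strength condition is needed.
The errors only have to be independent with slightly more than four moments, and $p$ observations may be outliers.
Neither the sample size condition nor the constant $4$ can be improved, even for clean Gaussian data with a known order.
The bound follows from a finite-sample oracle inequality over all orders. The estimator is not claimed to be computable in polynomial time.
\end{abstract}

\section{Introduction}
Many multivariate procedures, from discriminant analysis to portfolio selection, depend on the data through an estimated precision matrix.
With $p$ variables, the inverse of the sample covariance matrix is accurate in Frobenius norm only when the sample size is much larger than $p^2$.
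It is therefore important to know which structures reduce this requirement, and by exactly how much.

Let $\bm X=(X_1,\ldots,X_p)'$ have mean zero and positive definite covariance matrix $\bm\Sigma$.
We observe $\bm x_1,\ldots,\bm x_n$ and wish to estimate $\Om_0=\bm\Sigma^{-1}$.

One line of work assumes that $\Om_0$ itself is sparse.
Rothman et al.\ (2008) \cite{Rothman} obtained the squared Frobenius rate $(p+s)\log p/n$ for matrices with $s$ nonzero off-diagonal entries and bounded eigenvalues.
Cai, Liu and Zhou (2016) \cite{CLZ} determined minimax rates under column sparsity.
Devroye, Mehrabian and Reddad (2020) \cite{DMR} used a Vapnik--Chervonenkis (VC) argument to learn such Gaussian models in total variation without eigenvalue conditions.

A second line of work places the sparsity on the modified Cholesky decomposition (MCD) of Pourahmadi (1999) \cite{Pourahmadi}.
For Gaussian data and a known order, Verzelen (2010) \cite{Verzelen} proved oracle inequalities and minimax lower bounds which agree up to constants, and Lee, Lee and Lin (2019) \cite{LLL} derived posterior convergence rates.
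For an unknown order, the closest result is that of van de Geer and B\"uhlmann (2013) \cite{GB}.
They obtained the squared Frobenius rate $(p+s)\log p/n$ for the factors fitted by $\ell_0$-penalized likelihood, where $s$ refers to the sparsest order.
Their theorem allows $p>n$. It assumes Gaussian data and a signal strength condition under every order, and its constant depends on the variances and the smallest eigenvalue of $\bm\Sigma$.
Gao, Tai and Aragam (2022) \cite{GTA} settled the sample size for graph recovery under equal error variances.
Recently, Liu, Li and Zhang (2026) \cite{LLZ} studied frequentist model averaging over a set of candidate Gaussian directed graphs.
Exact minimax constants are available in simpler problems, such as sparse normal means \cite{DJHS} and sparse regression with an isotropic Gaussian design \cite{SC}.
To our knowledge, none has been given for a sparse Cholesky factor, even with a known order.

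Kang and Deng \cite{KD}, following Zheng et al.\ (2017) \cite{Zheng}, dealt with the unknown order by averaging over random permutations.
Their Theorem 1 asserts Frobenius consistency for Gaussian data with bounded eigenvalues and $p\log p=o(n)$, and they left robustness for future study.
In this work we show that their estimator is inconsistent, and we construct an ensemble which adapts to the best of all $p!$ orders.
It needs neither normality nor bounded eigenvalues, and it tolerates outliers.
For $p/\log p\ll s\ll p^2$, it attains the exact Gaussian minimax constant throughout the range of $n$ in which consistency is possible.
Thus, to first order, the unknown order, the heavy tails and the outliers cost nothing.

The paper has five further sections.
Section \ref{sec:mcd} revisits the MCD and gives the counterexample.
Section \ref{sec:est} defines the estimator, and Section \ref{sec:theory} states its properties.
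Section \ref{sec:ex} contains examples, and Section \ref{sec:disc} discusses extensions and limitations.
All proofs are collected in the Appendix.

\section{Revisit of the Order-Averaged Decomposition}\label{sec:mcd}
Fix an order $\pi$ and regress each variable on those preceding it.
Keeping the original labels, this gives $\Om_0=\bm T_\pi'\bm D_\pi^{-1}\bm T_\pi$.
Row $j$ of $\bm T_\pi$ has a one on the diagonal and the negated regression coefficients elsewhere, and the diagonal matrix $\bm D_\pi$ holds the residual variances.
Let $s(\Om_0)$ be the minimum over $\pi$ of the number of nonzero off-diagonal entries of $\bm T_\pi$.

Kang and Deng \cite{KD} draw $M$ uniform orders, estimate the factors by Lasso regressions, and average them to get $\tilde{\bm T}$ and $\tilde{\bm D}$.
After thresholding $\tilde{\bm T}$ at level $\delta$, they report $\tilde\Om_\delta=\tilde{\bm T}_\delta'\tilde{\bm D}^{-1}\tilde{\bm T}_\delta$.
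Their theorem requires $M=O(p)$ and imposes only upper bounds on $\delta$ and on the Lasso penalties.
Its proof treats $\bm T_\pi$ as if it did not depend on $\pi$.

To see the effect, suppose that the factors are known exactly.
Let $\bm t_{kj}'$ and $d_{kj}^2$ be the $j$th row and residual variance under the $k$th order, and let $\tilde{\bm t}_j'$ and $\tilde d_j^2$ be their averages over $k$.
Expanding the right side below shows that
\[
\Om_0-\tilde{\bm T}'\tilde{\bm D}^{-1}\tilde{\bm T}
=\frac1M\sum_{k,j}d_{kj}^2\Big(\frac{\bm t_{kj}}{d_{kj}^2}-\frac{\tilde{\bm t}_j}{\tilde d_j^2}\Big)\Big(\frac{\bm t_{kj}}{d_{kj}^2}-\frac{\tilde{\bm t}_j}{\tilde d_j^2}\Big)'.
\]
Hence the variation of the factors across orders becomes a bias, which more data cannot remove.

\begin{theorem}\label{thm:counter}
Let the data be Gaussian, with $\bm\Sigma$ equal to the identity except for $\sigma_{12}=\sigma_{21}=1/2$.
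Take $n=p^3$ and $M=p\to\infty$, and set $\delta$ and the Lasso penalties to zero.
Then all hypotheses of Theorem 1 in \cite{KD} hold, but the $(1,2)$ entry of $\tilde\Om_\delta$ converges in probability to $-4/7$, while that of $\Om_0$ is $-2/3$.
\end{theorem}

We will therefore average precision matrices instead of factors, and let the data determine the weights of the orders.

\section{The Proposed Ensemble Estimator}\label{sec:est}
An order together with a zero pattern of the factor defines a directed acyclic graph (DAG) $G$, whose number of edges is denoted by $|G|$.
Let $\mathcal M_G$ consist of all $\bm T'\bm D^{-1}\bm T$ such that $\bm D$ is positive diagonal, $\bm T$ has unit diagonal, and $t_{jk}=0$ for $j\ne k$ unless $k\to j$ is an edge.
With $0\log(1/0)=0$, put
\[
L_G=2+|G|\log\frac{e^2p^2}{|G|}.
\]
There are at most $(ep^2/k)^k$ DAGs with $k$ edges, so $\sum_Ge^{-L_G}\le1/2$.
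For positive definite $\Om$ and symmetric $\bm B$, define
\[
\ell_{\Om}(\bm x)=\tfrac12(\bm x'\Om\bm x-\log|\Om|),\qquad
\|\bm B\|_{\Om}=\|\Om^{-1/2}\bm B\Om^{-1/2}\|_F .
\]
The procedure uses an accuracy $\eps\in(0,1/8]$, an integer $N\ge p$ bounding the number of outliers, and the moment constants $\kappa\ge2$ and $q>2$ of Section \ref{sec:theory}.
It does not use the sparsity level.

The first stage fits the models to the first $m=\lceil\eps n\rceil$ observations by a median-of-means tournament, in the manner of Lugosi and Mendelson \cite{LM} and Lecu\'e and Lerasle \cite{LL}.
Form $k$ consecutive blocks of size $\lfloor m/k\rfloor$, and let $\Med_k(f)$ be a median of the block averages of $f$.
Put $\pen(k)=128\kappa k/(\eps m)$.
Given a family $\mathcal F$ of DAGs and integers $k_G$, the \emph{tournament} returns the matrix $\Om$ of a pair $G\in\mathcal F$, $\Om\in\mathcal M_G$ which minimizes, to within $1/m$,
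\begin{equation}\label{eq:tour}
\sup_{H\in\mathcal F,\ \Th\in\mathcal M_H}\big\{\Med_{k_G+k_H}(\ell_{\Om}-\ell_{\Th})+\pen(k_G)-\pen(k_H)\big\}.
\end{equation}
For measurability, the factors may be restricted to rational entries.
Let $C_0\ge64$ be the absolute constant fixed in Lemma \ref{lem:tour}, and let
\[
\mathcal G=\big\{G:\ \pen(\lceil C_0(N+L_G)\rceil)\le\eps/32\big\}.
\]

The second stage combines the fits. Set
\[
J=\lceil\eps^{-5}\rceil,\quad n_0=\lfloor(n-m)/J\rfloor,\quad\rho=\eps^{2q/(q-2)},\quad
\psi(u)=\max\{-\eps^2,\min(u,\eps^2)\},
\]
and take consecutive batches $I_1,\ldots,I_J$ of size $n_0$ from the remaining observations.

\begin{algorithm}\label{alg}
~

\textbf{Step 1}: Run the tournament on $\mathcal G$ with $k_G=\lceil C_0(N+L_G)\rceil$, to get a pilot $\check\Om$.

\textbf{Step 2}: For each $G\in\mathcal G$, run the tournament on $\{G\}$ with $k_G=\lceil C_0(N+|G|)\rceil$, to get $\hat\Om_G=\hat{\bm T}_G'\hat{\bm D}_G^{-1}\hat{\bm T}_G$.

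\textbf{Step 3}: Keep $\mathcal H=\{H\in\mathcal G:\|\hat\Om_H-\check\Om\|_{\check\Om}\le\rho\}$.
Start from $\Th_1=\check\Om$ and the probability weights $w_0(H)\propto e^{-L_H}$ on $\mathcal H$.

\textbf{Step 4}: For $t=1,\ldots,J$, compute
\begin{gather*}
S_t(H)=(1-\eps)\sum_{i\in I_t}\psi\big(\ell_{\Th_t}(\bm x_i)-\ell_{\hat\Om_H}(\bm x_i)\big),\qquad
Z_t=\sum_Hw_{t-1}(H)e^{S_t(H)},\\
w_t(H)=\frac{w_{t-1}(H)e^{S_t(H)}}{Z_t},\qquad
\Th_{t+1}=(1-\eps^2)\Th_t+\eps^2\sum_Hw_t(H)\hat\Om_H .
\end{gather*}

\textbf{Step 5}: Return $\hat\Om=J^{-1}\sum_{t=1}^J\Th_t$. If $\mathcal G$ or $\mathcal H$ is empty, return the identity.
\end{algorithm}

The output is a convex combination of Cholesky-based fits, so it is positive definite.
Averaging exponential weights over time comes from progressive mixtures and mirror averaging \cite{Yang,JRT}.
Bounded transforms of likelihood ratios go back to Huber \cite{Huber} and underlie the robust posteriors of Baraud and Birg\'e \cite{BB}.
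The particular feature of Step 4 is that each fit is compared with a slowly moving reference $\Th_t$, updated by a Frank--Wolfe type step \cite{FW}.
We will show that $Z_t$ can be large only when this step brings the reference closer to $\Om_0$.
The resulting bound telescopes, and it does not require the Gaussian likelihood to be correct.

\section{Consistency and Optimality Properties}\label{sec:theory}
We assume that the data are $n$ independent copies of $\bm X$, of which at most $N$ have been replaced by outliers.
The positions and values of the outliers are arbitrary, but independent of the clean sample.
Two moment conditions are considered.
\begin{itemize}
\item[(C1)] ${\rm Var}(\bm X'\bm B\bm X)\le\kappa\|\bm B\|_{\Om_0}^2$ for every symmetric $\bm B$.
\item[(C2)] $\bm X=\bm\Gamma\bm z$ for an invertible matrix $\bm\Gamma$, where $z_1,\ldots,z_p$ are independent, $Ez_j=0$, $Ez_j^2=1$ and $E|z_j|^{2q}\le\kappa$.
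\end{itemize}
Condition (C2) covers Gaussian data and MCD regressions with independent heavy-tailed errors.
It implies (C1), because $\|\bm\Gamma'\bm B\bm\Gamma\|_F=\|\bm B\|_{\Om_0}$ and, for symmetric $\bm A$,
\[
{\rm Var}(\bm z'\bm A\bm z)=\sum_j(Ez_j^4-1)a_{jj}^2+2\sum_{i\ne j}a_{ij}^2 .
\]
Define the Kullback--Leibler loss and the approximation error of a graph by
\[
K(\Om)=\tfrac12\{\tr(\bm\Sigma\Om)-\log|\bm\Sigma\Om|-p\},\qquad b_G=\inf_{\Om\in\mathcal M_G}K(\Om).
\]
Note that $K(\Om)=E\{\ell_{\Om}(\bm X)-\ell_{\Om_0}(\bm X)\}$ whether or not $\bm X$ is Gaussian.
Some $G$ with $|G|=s(\Om_0)$ has $b_G=0$.
Bounds in the relative norm yield Frobenius bounds through
\begin{equation}\label{eq:rel}
\|\bm B\|_F\le\lambda_{\max}(\Om_0)\|\bm B\|_{\Om_0}.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume (C1). For each $G\in\mathcal G$, with probability at least $1-e^{-4N}$,
\[
K(\check\Om)\le3b_G+\frac{C\kappa(N+L_G)}{\eps^2n},
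\]
where $C$ is an absolute constant. Moreover, $\|\check\Om-\Om_0\|_{\Om_0}\le2K(\check\Om)^{1/2}+4K(\check\Om)$.
\end{theorem}

Thus the pilot already adapts to the best order under a fourth moment condition.
Our main result shows that the ensemble achieves the sharp constant.

\begin{theorem}\label{thm:main}
Assume (C2). There are $\eps_0,C>0$ depending only on $(q,\kappa)$ and, for each $\eps\le\eps_0$, constants $c_\eps,C_\eps>0$ depending only on $(q,\kappa,\eps)$, with the following property.
For all $n$, $p$, $N\ge p$, all positive definite $\Om_0$ and every DAG $G$ with $b_G+(N+L_G)/n\le c_\eps$, we have
\[
\max\big\{\|\hat\Om-\Om_0\|_{\Om_0}^2,\ 4K(\hat\Om)\big\}
\le4(1+C\eps)\Big\{b_G+\frac{|G|\log(p^2/|G|)}{n}\Big\}+C_\eps\frac{N+|G|}{n}
\]
with probability at least $1-e^{-N}$.
\end{theorem}

To assess this bound, fix $h>1$.
Let $\mathcal C(p,s,h)$ be the class of precision matrices with eigenvalues in $[1/h,h]$ and $s(\Om_0)\le s$.

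\begin{theorem}\label{thm:minimax}
Let $p\to\infty$ and $1\le s=o(p^2)$, and put $r_n=s\log(p^2/s)/n$.
\begin{itemize}
\item[(a)] Suppose that $r_n\to0$ and $s\log p/p\to\infty$. Take $N=p$ and let $\eps\to0$ sufficiently slowly.
Then, uniformly over $\Om_0\in\mathcal C(p,s,h)$, over laws satisfying (C2) and over the outliers, with probability at least $1-e^{-p}$,
\[
\|\hat\Om-\Om_0\|_F^2\le(4+o(1))h^2r_n .
\]
\item[(b)] If $r_n\to0$, then for every sequence of estimators $\bar\Om$ and every $\eta>0$,
\[
\sup_{\Om_0\in\mathcal C(p,s,h)}P\big\{\|\bar\Om-\Om_0\|_F^2\ge(4-\eta)h^2r_n\big\}\to1 .
\]
\item[(c)] If $\liminf r_n>0$, there is $\eta>0$ such that $\sup_{\Om_0\in\mathcal C(p,s,h)}P\{\|\bar\Om-\Om_0\|_F\ge\eta\}\to1$ for every sequence of estimators.
\end{itemize}
Parts (b) and (c) hold for Gaussian data without outliers, even when a sparse order is known.
\end{theorem}

For $p/\log p\ll s\ll p^2$, uniform consistency is therefore possible if and only if $s\log(p^2/s)=o(n)$.
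When $s$ is of order $p$, this is exactly the condition $p\log p=o(n)$ of \cite{KD}.
Taking $s=n=\lfloor p^{3/2}\rfloor$ in (c) shows that no estimator is consistent under the hypotheses of \cite{KD} alone, since they include no sparsity.

\section{Examples}\label{sec:ex}
We illustrate Theorem \ref{thm:main} analytically; no numerical experiments are reported.
In each model the labels of the variables are shuffled, $p\log p=o(n)$, $N=p$, and $\eps\to0$ slowly.
The $z_j$ may be standardized $t$ variables with five degrees of freedom, which satisfy (C2) for $2<q<5/2$.

$Model$ 1. Before shuffling, $\Om_0$ has two nonzero sub-diagonals, as in the first two simulation models of \cite{KD}.
The factor has the same band, so $s(\Om_0)\le2p$ and the squared relative error is at most $(8+o(1))p\log p/n$.

$Model$ 2. $X_j=z_j$ for $j<p$, and $X_p=p^{-1/2}\sum_{j<p}X_j+z_p$.
Every entry of $\Om_0$ is nonzero, and every variable placed after $X_p$ has nonzero coefficients on all its predecessors.
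Hence neither $\Om_0$ nor its factor under a typical order is sparse.
Nevertheless $s(\Om_0)\le p-1$, and the bound is $(4+o(1))p\log p/n$.

$Model$ 3. $X_j=z_1+\cdots+z_j$.
The condition number is of order $p^2$, and the bound is again $(4+o(1))p\log p/n$.

\section{Discussion}\label{sec:disc}
We have shown that a suitably weighted ensemble removes the statistical cost of not knowing the variable order, up to a factor $1+o(1)$ in the minimax error.
The upper bounds use only two facts about the models: the sum of $e^{-L_G}$ is at most one, and $\mathcal M_G$ lies in the image of a polynomial map of degree at most two in $p+|G|$ parameters.
Both remain true if we add, for each undirected graph, the model of precision matrices supported on that graph.
Theorems \ref{thm:rate} and \ref{thm:main} then hold for both kinds of graphs, so a single estimator benefits from whichever of $\Om_0$ and its best factor is sparser.

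There are three limitations.
Algorithm \ref{alg} searches over exponentially many graphs, so it serves as a benchmark for practical methods.
The results do not treat $p>n$, where the unnormalized Frobenius error cannot vanish.
Finally, for $s=O(p/\log p)$ or $s\asymp p^2$, the bounds remain valid but we do not identify the sharp constant.

\section{Appendix}
We condition on the positions and values of the outliers throughout.
Write $\|\cdot\|=\|\cdot\|_{\Om_0}$ and $d(\Om)=\|\Om-\Om_0\|$, and let $|\bm u|$ be the Euclidean norm of a vector.
Unless stated otherwise, $C$ depends only on $(q,\kappa)$, and $C_\eps$ only on $(q,\kappa,\eps)$. Both may change from line to line.
The function $K$ is convex, with directional derivative $\dot K_{\Th}(\bm U)=\frac12\tr\{(\bm\Sigma-\Th^{-1})\bm U\}$.
Let $\mathcal B=\{\Om:d(\Om)\le2\rho\}$. This set is convex, and $\rho\le\eps^2$.

\begin{lemma}\label{lem:K}
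For positive definite $\Om$, writing $d=d(\Om)$ and $K=K(\Om)$,
\begin{equation}\label{eq:dK}
d^2\le4(1+d)K,\qquad d\le4K+2\sqrt K .
\end{equation}
If $\Th$ and $\Th+\bm U$ belong to $\mathcal B$, then $|K(\Th+\bm U)-K(\Th)|\le C\eps^2\|\bm U\|$ and
\begin{equation}\label{eq:taylor}
\big|K(\Th+\bm U)-K(\Th)-\dot K_{\Th}(\bm U)-\tfrac14\|\bm U\|^2\big|\le C\eps^2\|\bm U\|^2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:K}}\\
Let $\lambda_i$ be the eigenvalues of $\bm\Sigma\Om$, so that $d^2=\sum_i(\lambda_i-1)^2$ and $\lambda_i\le1+d$. We have
\[
\lambda-1-\log\lambda=\int_1^\lambda\frac{u-1}{u}\,du\ge\frac{(\lambda-1)^2}{2\max(1,\lambda)} .
\]
Summing gives the first inequality in \eqref{eq:dK}, and solving it for $d$ gives the second.
For $\Om\in\mathcal B$, all $\lambda_i$ lie in $[1-2\rho,1+2\rho]$.
Hence $|\dot K_{\Om}(\bm U)|\le\rho\|\bm U\|/(1-2\rho)$ and $(1+2\rho)^{-1}\|\bm U\|\le\|\bm U\|_{\Om}\le(1-2\rho)^{-1}\|\bm U\|$.
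The second derivative of $K$ at $\Om$ in direction $\bm U$ is $\frac12\|\bm U\|_{\Om}^2$, so Taylor's theorem completes the proof. \hfill$\Box$

\medskip
The next lemma controls medians of means through a VC dimension, an approach due to Depersin \cite{Depersin}.

\begin{lemma}\label{lem:tour}
There is an absolute constant $C_0\ge64$ for which the following holds.
Assume (C1). Suppose that $k_H\ge C_0(N+|H|)$ and $\pen(k_H)\le\eps/32$ for all $H\in\mathcal F$, and that $\sum_{H\in\mathcal F}e^{-k_H/32}\le e^{-2N}$.
Then, with probability at least $1-e^{-4N}$, the output $\Om^\dagger$ of the tournament satisfies, for all $G\in\mathcal F$,
\[
(1-\eps)K(\Om^\dagger)\le2(1+\eps)b_G-(1-\eps)\min_{H\in\mathcal F}b_H+5\,\pen(k_G).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:tour}}\\
Fix $G,H\in\mathcal F$, and put $k=k_G+k_H$ and $\zeta^2=32\kappa k/m$.
The bound on the penalties gives $\zeta\le\eps/8$, and in particular $k\le m$.
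Let $\bm S_1,\ldots,\bm S_k$ be the second moment matrices of the clean blocks.
For $\bm B=\Om-\Th$ with $\Om\in\mathcal M_G$ and $\Th\in\mathcal M_H$, call block $i$ bad if
\begin{equation}\label{eq:bad}
[\tr\{\bm B(\bm S_i-\bm\Sigma)\}]^2>\zeta^2\|\bm B\|^2 .
\end{equation}
Each block has at least $m/(2k)$ observations.
By (C1) and Chebyshev's inequality, it is bad with probability at most $1/16$.

Write $\Om=\bm R'\bm R$ with $\bm R=\bm D^{-1/2}\bm T$, and likewise for $\Th$.
Then \eqref{eq:bad} is a single polynomial inequality of bounded degree, with $v=2p+|G|+|H|\le k/C_0$ real parameters.
Such a class of sets has VC dimension at most an absolute multiple of $v$ \cite[Theorem 2.2]{GJ}.
The expected supremum of the deviation between its empirical and true probabilities is therefore at most an absolute multiple of $\sqrt{v/k}$ \cite[Theorem 8.3.23]{Vershynin}.
Choose $C_0$ so that this is at most $1/16$.
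By the bounded differences inequality, with probability at least $1-e^{-k/32}$, every such $\bm B$ has at most $(1/16+1/16+1/8)k=k/4$ bad blocks.

The outliers alter at most $N\le k/8$ blocks, so more than half of the blocks are neither bad nor altered. Consequently,
\begin{align*}
\big|\Med_k(\ell_{\Om}-\ell_{\Th})-K(\Om)+K(\Th)\big|
&\le\zeta\{d(\Om)+d(\Th)\}\\
&\le\eps\{K(\Om)+K(\Th)\}+\pen(k_G)+\pen(k_H).
\end{align*}
Here we used $\zeta d\le(4\zeta+\eps/2)K+2\zeta^2/\eps$, which follows from \eqref{eq:dK}, and $4\zeta^2/\eps=\pen(k_G)+\pen(k_H)$.
A union bound makes this hold for all pairs $G,H$, outside an event of probability at most $(\sum_He^{-k_H/32})^2\le e^{-4N}$.

On the complement, the criterion \eqref{eq:tour} at $(G,\Om)$ is at most
\[
(1+\eps)K(\Om)-(1-\eps)\min_Hb_H+2\,\pen(k_G).
\]
At the selected pair, using $(G,\Om)$ as the competitor, it is at least
\[
(1-\eps)K(\Om^\dagger)-(1+\eps)K(\Om)-2\,\pen(k_G).
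\]
Compare these two bounds, use $1/m\le\pen(k_G)$, and take the infimum over $\Om\in\mathcal M_G$. \hfill$\Box$

\medskip
Under (C2), the kurtosis affects the variance of a quadratic form in $\bm z$ only through its $p$ diagonal terms.
We control those terms uniformly, at a cost of order $p$ which does not involve the number of graphs.

\begin{lemma}\label{lem:diag}
Assume (C2). Let $\bm\xi_1,\ldots,\bm\xi_{n_0}$ be independent copies of $\bm\xi=-\frac12(z_1^2-1,\ldots,z_p^2-1)'$.
For $y\ge1$, with probability at least $1-2e^{-y}$, all $\bm u\in\mathbb R^p$ satisfy
\[
\sum_{i=1}^{n_0}\{\psi(\bm u'\bm\xi_i)-E\psi(\bm u'\bm\xi)\}\le\eps^2n_0|\bm u|^2+C_\eps(p+y).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:diag}}\\
Let $W(r)$ be the supremum of the left side over $|\bm u|\le r$.
The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $E\bm\xi\bm\xi'\preceq\kappa\bm I$.
Symmetrization and contraction \cite[Chapter 11]{BLM} give $EW(r)\le2r\sqrt{\kappa n_0p}$.
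The summands are bounded by one and have variance at most $\kappa r^2$.
Bousquet's inequality \cite[Theorem 12.5]{BLM} thus gives
\[
W(r)\le2EW(r)+r\sqrt{2\kappa n_0x}+2x
\]
with probability at least $1-e^{-x}$.
Apply it with $r_j=2^j/\sqrt{n_0}$ and $x=y+j$, for $j=0,1,\ldots$.
With probability at least $1-2e^{-y}$, for all $j$,
\[
W(r_j)\le C2^j\sqrt{p+y+j}+2(y+j)\le\eps^24^{j-1}+C_\eps(p+y).
\]
The smallest $j$ with $|\bm u|\le r_j$ satisfies $4^{j-1}\le1+n_0|\bm u|^2$, which proves the lemma. \hfill$\Box$

\begin{lemma}\label{lem:round}
Assume (C2), and let $\eps\le\eps_0(q,\kappa)$ be sufficiently small.
Condition on the observations preceding $I_t$.
Suppose that $\Th_t$ and all $\hat\Om_H$, $H\in\mathcal H$, lie in $\mathcal B$, and fix $G\in\mathcal H$.
Put $\alpha=1-\eps$. With probability at least $1-e^{-N}/(2J)$,
\begin{align}
\log Z_t&\le\alpha n_0\eps^{-2}\{K(\Th_t)-K(\Th_{t+1})\}+C_\eps N,\label{eq:Z}\\
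S_t(G)&\ge\alpha n_0\{(1-C\eps^2)K(\Th_t)-(1+C\eps^2)K(\hat\Om_G)\}-C_\eps N.\label{eq:S}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:round}}\\
Let $y=N+\log(8J)$, so that $p+y\le C_\eps N$.
Denote the clean observations by $\bm x_i^\circ$.
Replacing the observed batch by the clean one changes each $S_t(H)$ by at most $2\eps^2N\le N$.

For $H\in\mathcal H$, put
\[
\bm U_H=\hat\Om_H-\Th_t,\qquad f_H=\ell_{\Th_t}-\ell_{\hat\Om_H},\qquad\mu_H=Ef_H(\bm X)=K(\Th_t)-K(\hat\Om_H).
\]
Let $(a_{ij})=\bm\Gamma'\bm U_H\bm\Gamma$, and let $\bm u_H$ be its diagonal. Then $|\bm u_H|\le\|\bm U_H\|\le4\rho$, and
\begin{equation}\label{eq:split}
f_H(\bm X)=\mu_H-\sum_{i<j}a_{ij}z_iz_j+\bm u_H'\bm\xi .
\end{equation}
Lemma \ref{lem:K} gives $|\mu_H|\le C\eps^2\|\bm U_H\|$.
Whittle's inequality \cite{Whittle} states that $E|\bm z'\bm A\bm z-\tr\bm A|^q\le C\|\bm A\|_F^q$ under (C2).
Hence $E|f_H|^q\le C\|\bm U_H\|^q$.
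Since $\rho^{q-2}=\eps^{2q}$, the bias caused by clipping satisfies
\begin{equation}\label{eq:bias}
|E\psi(f_H)-\mu_H|\le\eps^{-2(q-1)}E|f_H|^q\le C\eps^2\|\bm U_H\|^2 .
\end{equation}

We first prove \eqref{eq:Z}.
Let $g_H=\psi(f_H)-\psi(\bm u_H'\bm\xi)$, viewed as a function of $\bm X$.
Then $|g_H|\le2\eps^2$.
By \eqref{eq:split} and the Lipschitz property of $\psi$,
\[
Eg_H^2\le\mu_H^2+\sum_{i<j}a_{ij}^2\le(\tfrac12+C\eps^2)\|\bm U_H\|^2 .
\]
The inequality $e^u\le1+u+u^2e^{|u|}/2$ now gives
\begin{equation}\label{eq:mgf}
\log Ee^{\alpha g_H}\le\alpha Eg_H+(\alpha^2/4+C\eps^2)\|\bm U_H\|^2 .
\end{equation}
Define $Y_H=\alpha\sum_{i\in I_t}g_H(\bm x_i^\circ)-n_0\log Ee^{\alpha g_H}$, so that $Ee^{Y_H}=1$.
By Markov's inequality, with probability at least $1-e^{-y}$,
\begin{equation}\label{eq:markov}
\sum_Hw_{t-1}(H)e^{Y_H}\le e^y .
\end{equation}
On the event of Lemma \ref{lem:diag}, inequalities \eqref{eq:bias} and \eqref{eq:mgf} give, for all $H$,
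\[
S_t(H)\le Y_H+n_0\{\alpha\mu_H+(\alpha^2/4+C\eps^2)\|\bm U_H\|^2\}+C_\eps N .
\]
By \eqref{eq:taylor}, $\mu_H\le-\dot K_{\Th_t}(\bm U_H)-(1/4-C\eps^2)\|\bm U_H\|^2$.
Also $(\alpha^2-\alpha)/4=-\alpha\eps/4$. For small $\eps$ we obtain
\begin{equation}\label{eq:SH}
S_t(H)\le Y_H-\alpha n_0\Big\{\dot K_{\Th_t}(\bm U_H)+\frac\eps8\|\bm U_H\|^2\Big\}+C_\eps N .
\end{equation}

Let $R=\sum_Hw_t(H)\log\{w_t(H)/w_{t-1}(H)\}$.
The definition of $w_t$ gives $\log Z_t=\sum_Hw_t(H)S_t(H)-R$.
Jensen's inequality and \eqref{eq:markov} give $\sum_Hw_t(H)Y_H-R\le y$.
Put $\bm V=\sum_Hw_t(H)\bm U_H$.
Averaging \eqref{eq:SH} with the weights $w_t$, and using the convexity of the squared norm, yields
\[
\log Z_t\le-\alpha n_0\Big\{\dot K_{\Th_t}(\bm V)+\frac\eps8\|\bm V\|^2\Big\}+C_\eps N .
\]
On the other hand, $\Th_{t+1}=\Th_t+\eps^2\bm V$ lies in $\mathcal B$. By \eqref{eq:taylor}, for small $\eps$,
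\[
K(\Th_{t+1})-K(\Th_t)\le\eps^2\{\dot K_{\Th_t}(\bm V)+\eps^2\|\bm V\|^2\}.
\]
Since $\eps^2\le\eps/8$, the last two displays imply \eqref{eq:Z}.

Next we prove \eqref{eq:S}.
The variable $\psi(f_G)$ is bounded by one and has variance at most $C\|\bm U_G\|^2$.
By Bernstein's inequality and \eqref{eq:bias}, with probability at least $1-e^{-y}$,
\begin{align*}
\sum_{i\in I_t}\psi(f_G(\bm x_i^\circ))
&\ge n_0E\psi(f_G)-C\|\bm U_G\|\sqrt{n_0y}-Cy\\
&\ge n_0(\mu_G-C\eps^2\|\bm U_G\|^2)-C_\eps N .
\end{align*}
By \eqref{eq:dK}, $\|\bm U_G\|^2\le C\{K(\Th_t)+K(\hat\Om_G)\}$, and \eqref{eq:S} follows.
The total failure probability is at most $4e^{-y}=e^{-N}/(2J)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:counter}}\\
The eigenvalues of $\Om_0$ are $2/3$, $1$ and $2$, and $p\log p=o(n)$. Hence the hypotheses in \cite{KD} hold.
The sample mean has norm $O_p(\sqrt{p/n})=O_p(1/p)$, and the sample covariance matrix is within $O_p(1/p)$ of $\bm\Sigma$ in spectral norm.
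The same bounds then hold for all subvectors and submatrices.
Thus all least squares coefficient vectors and residual variances are within $O_p(1/p)$ of their population values, uniformly over the variables and the orders.
It follows that $\tilde{\bm T}$ and $\tilde{\bm D}$ are within $O_p(p^{-1/2})$, in Frobenius norm, of the averages of the population factors.

Let $f$ be the fraction of sampled orders in which $X_1$ precedes $X_2$.
These averages equal the identity outside their leading blocks, which are
\[
\begin{pmatrix}1&-(1-f)/2\\-f/2&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1-(1-f)/4&0\\0&1-f/4\end{pmatrix}.
\]
Since $f\to1/2$ in probability, the $(1,2)$ entry of the estimate is
\[
-\frac{(1-f)/2}{1-(1-f)/4}-\frac{f/2}{1-f/4}+o_p(1)=-\frac47+o_p(1).
\]
Direct inversion of $\bm\Sigma$ gives $-2/3$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:rate}}\\
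The tournament in Step 1 satisfies the assumptions of Lemma \ref{lem:tour}, because $L_H\ge|H|$, $C_0\ge64$ and $\sum_He^{-L_H}\le1$.
As $\eps\le1/8$, the lemma gives $K(\check\Om)\le3b_G+6\,\pen(k_G)$.
Now use $m\ge\eps n$. The last assertion is \eqref{eq:dK}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}}\\
If $c_\eps$ is small enough, then $G\in\mathcal G$ and, since $n\ge1/c_\eps$, also $n_0J\ge(1-2\eps)n$.
Apply Theorem \ref{thm:rate}, and apply Lemma \ref{lem:tour} to $\mathcal F=\{G\}$.
With probability at least $1-2e^{-4N}$,
\begin{equation}\label{eq:stage1}
K(\check\Om)\le3b_G+\frac{C(N+L_G)}{\eps^2n},\qquad
K(\hat\Om_G)\le(1+5\eps)b_G+C_\eps\frac{N+|G|}{n}.
\end{equation}
This event depends only on the first $m$ observations, and we work on it.
After decreasing $c_\eps$, \eqref{eq:dK} gives $d(\check\Om)\le\rho/4$ and $d(\hat\Om_G)\le\rho/4$.
Then $\|\hat\Om_G-\check\Om\|_{\check\Om}\le(\rho/2)/(1-\rho/4)\le\rho$, so $G\in\mathcal H$.
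Every $H\in\mathcal H$ satisfies $d(\hat\Om_H)\le\rho/4+(1+\rho/4)\rho\le2\rho$.
By convexity, all $\Th_t$ and $\hat\Om$ lie in $\mathcal B$.

Lemma \ref{lem:round} therefore applies in each round.
All of \eqref{eq:Z}, \eqref{eq:S} and \eqref{eq:stage1} hold outside an event of probability at most $2e^{-4N}+e^{-N}/2\le e^{-N}$.
Since $w_0(G)\ge e^{-L_G}$ and $w_J(G)\le1$, summing \eqref{eq:Z} over $t$ gives
\[
\sum_{t=1}^JS_t(G)\le L_G+\sum_{t=1}^J\log Z_t\le L_G+\alpha n_0\eps^{-2}K(\check\Om)+C_\eps N .
\]
Insert \eqref{eq:S} and divide by $\alpha n_0J\ge(1-3\eps)n$, to obtain
\[
\frac{1-C\eps^2}{J}\sum_{t=1}^JK(\Th_t)
\le(1+C\eps^2)K(\hat\Om_G)+\frac{L_G+C_\eps N}{(1-3\eps)n}+\frac{K(\check\Om)}{\eps^2J}.
\]
By \eqref{eq:stage1} and $J\ge\eps^{-5}$, the last term is at most $C\eps\{b_G+(N+L_G)/n\}$.
The convexity of $K$ and \eqref{eq:stage1} now give
\[
K(\hat\Om)\le(1+C\eps)\Big(b_G+\frac{L_G}{n}\Big)+C_\eps\frac{N+|G|}{n}.
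\]
Finally, $L_G=|G|\log(p^2/|G|)+2|G|+2$, and $d(\hat\Om)^2\le4(1+2\rho)K(\hat\Om)$ by \eqref{eq:dK}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:minimax}}\\
For (a), we have $s=o(nr_n)$ because $p^2/s\to\infty$.
Also $p=o(nr_n)$: this is then clear for $s\ge p$, while $nr_n\ge s\log p$ for $s<p$.
Apply Theorem \ref{thm:main} to a graph with $b_G=0$ and $|G|\le s$.
The function $k\log(p^2/k)$ increases for $k\le p^2/e$.
Hence, for each fixed $\eps$, \eqref{eq:rel} gives the uniform bound $\{4(1+C\eps)+o(1)\}h^2r_n$.
Letting $\eps\to0$ sufficiently slowly proves (a).

For (b) and (c), we use a prior with one spike per group, as in the lower bound for sparse regression in \cite{SC}.
Let $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$ and $Q=\lfloor p_1p_2/s\rfloor$.
Then $Q\to\infty$ and $\log Q\sim\log(p^2/s)$.
Choose $s$ disjoint groups of $Q$ positions in a $p_2\times p_1$ matrix.
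Let $\bm A$ have the value $a>0$ at one uniform position in each group, independently across groups, and zeros elsewhere.
Put $\gamma=a\sqrt s=\|\bm A\|_F$. Suppose that, for a fixed $\beta\in(0,1)$,
\begin{equation}\label{eq:a}
na^2\le2(1-\beta)\log Q,\qquad\gamma\le\min(1,\sqrt h-1).
\end{equation}
Define
\[
\Om_0=\frac{h}{(1+\gamma)^2}\bm T'\bm T,\qquad
\bm T=\begin{pmatrix}\bm I&\bm0\\-\bm A&\bm I\end{pmatrix}.
\]
Both $\bm T$ and $\bm T^{-1}$ have spectral norm at most $1+\gamma$.
Thus $\Om_0\in\mathcal C(p,s,h)$, and its factor is sparse in the natural order.
After a known rescaling, a Gaussian observation has the form $(\bm v,\bm A\bm v+\bm z)$, with $\bm v$ and $\bm z$ independent standard normal vectors.

Fix a group, and condition on the positions in all other groups.
Let $P_i$ be the law of the data when its position is $i$, and let $P_*$ be the law when it contains no spike.
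Put $R_i=dP_i/dP_*$. The posterior probabilities are $\omega_i=R_i/\sum_lR_l$.
If $i$ is the position $(j,l)$, then under $P_i$ the variable $\log R_i$ is a sum of $n$ independent copies of $av_lz_j+a^2v_l^2/2$.
By \eqref{eq:a}, its mean is at most $(1-\beta)\log Q$ and its variance is at most $3\log Q$.
With $\theta=Q^{1-\beta/2}$, Chebyshev's inequality gives
\[
E\sum_i\omega_i^2=\frac1Q\sum_iE_i\omega_i
\le\frac\theta QE_*\sum_i\omega_i+\max_iP_i(R_i>\theta)
\le Q^{-\beta/2}+\frac{12}{\beta^2\log Q}.
\]
Removing the conditioning on the other groups can only decrease the left side, by Jensen's inequality.
Summing over the groups, we conclude that
\begin{equation}\label{eq:post}
E\|E(\bm A\mid\text{data})\|_F^2=o(\gamma^2).
\end{equation}

Given an estimator $\bar\Om$, symmetrize it and multiply its lower left block by $-(1+\gamma)^2/h$.
Project the result onto the convex set of matrices with nonnegative entries and Frobenius norm at most $\gamma$, and call it $\bar{\bm A}$.
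Neither symmetrization nor projection increases the error, so
\[
\|\bar\Om-\Om_0\|_F^2\ge\frac{2h^2}{(1+\gamma)^4}\|\bar{\bm A}-\bm A\|_F^2
\ge\frac{2h^2}{(1+\gamma)^4}\{\gamma^2-2\,\tr(\bar{\bm A}'\bm A)\}.
\]
The variable $\tr(\bar{\bm A}'\bm A)$ is nonnegative.
Its expectation is $o(\gamma^2)$, by \eqref{eq:post} and the Cauchy--Schwarz inequality.
Markov's inequality shows that, with probability tending to one under the prior,
\[
\|\bar\Om-\Om_0\|_F^2\ge(2-o(1))\frac{h^2\gamma^2}{(1+\gamma)^4}.
\]
The supremum of this probability over the class is at least its prior average.

For (b), take $a^2=2(1-\beta)\log Q/n$.
Then $\gamma^2\sim2(1-\beta)r_n\to0$, so \eqref{eq:a} holds eventually, and it suffices to choose $\beta<\eta/4$.
For (c), take $\beta=1/2$ and let $\gamma$ be a sufficiently small positive constant.
Then $na^2=\gamma^2\log(p^2/s)/r_n\le\log Q$ eventually, and the lower bound stays away from zero. \hfill$\Box$

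\end{document}
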